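\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lk}{\underline{\kappa}}
\newcommand{\oK}{\overline{K}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\sparse}{\mathrm{sparse}}
\newcommand{\eop}{\hfill$\Box$}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Sparse recovery by multistage stochastic approximation:\\ a proof with a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the risk bounds of Juditsky, Kulunchakov and Tsyntseus for their two-phase Stochastic Mirror Descent algorithm for Sparse Recovery. The algorithm and its parameters are left unchanged. We follow one potential through the whole run. Every restart at least halves it, and every stage adds at most a fixed amount to its expectation, whichever phase the stage belongs to. The risk bounds then follow from the value of the last stepsize.

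The same proof shows that the bounds remain valid when the algorithm knows neither the noise level at the optimum nor the initial error. We also derive the corresponding confidence bounds for median-type estimates.\\
{\bf Math Subject Classification:} 62L20, 62J07, 90C15
\end{abstract}

\section{Introduction}
This paper deals with the Stochastic Optimization problem
\begin{equation}\label{prob}
g_*=\min_{x\in X}\big\{g(x)=\bE\{G(x,\omega)\}\big\}
\end{equation}
in which $g$ is convex and smooth, and the minimizer $x_*$ is sparse, group sparse or of low rank. Information about $g$ comes from $N$ observations of the stochastic gradient $\nabla G$. The model example is sparse linear regression: an $s$-sparse $x_*\in\bR^n$, $n\gg N$, is to be estimated from observations $\eta_i=\phi_i^Tx_*+\sigma\xi_i$ with random regressors $\phi_i$, and $G(x,[\phi,\eta])=\frac12(\eta-\phi^Tx)^2$.

Stochastic Mirror Descent (SMD) \cite{NY} keeps the dependence on $n$ logarithmic, but the bound for a single run decreases only as $N^{-1/2}$ \cite{SST}. The multistage routines of \cite{ANW,GW} attain the rate $1/N$ with stages whose length is quadratic in $s$. Juditsky, Kulunchakov and Tsyntseus \cite{JKT} made this length linear in $s$. Their algorithm, SMD-SR, alternates runs of SMD with hard thresholding. The stepsize is constant in its \emph{preliminary} phase and is halved from stage to stage in its \emph{asymptotic} phase. For bounded regressors with covariance matrix $\Sigma\succeq\kappa_\Sigma I$ and initial $\ell_1$-error at most $R$, their main result \cite[Theorem 2.1]{JKT} gives
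\[
\bE\{g(\wh x_N)\}-g_*\lesssim\frac{\kappa_\Sigma R^2}{s}\exp\Big\{-\frac{c\kappa_\Sigma N}{s\ln n}\Big\}+\frac{\sigma^2s\ln n}{\kappa_\Sigma N}.
\]

The proof in \cite{JKT} follows the structure of the algorithm. It bounds the error of one SMD run and then carries out two inductions, one per phase, each with its own sequence of error radii. The second induction can start only once the first has reached the noise level. Four cases, according to where the $N$ observations were spent, conclude the argument. Assigning a target error to each stage is the usual way to analyze restarts \cite{GL,JN}, and it also underlies the recent version of SMD-SR for dependent observations \cite[Section 3.2]{FJL}, whose stages are tuned to the targets. Other developments replace thresholding with penalization \cite{IBJP}, or SMD with an accelerated routine \cite{IJLL}. These later results concern different algorithms, and we know of no other proof of \cite[Theorem 2.1]{JKT}.

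Our goal is to prove that theorem without target errors and without analyzing the phases separately. After $i$ steps of a stage of length $m$ with stepsize $1/\beta$, we consider the potential
\[
\frac{\beta}{m}\Big[\sum_{l=1}^i\big(g(x_l)-g_*\big)+D(x_i)+2\beta V(x_i,x_*)\Big],
\]
where $D$ and $V$ are the Bregman divergences of $g$ and of the distance-generating function. It has three properties.
\begin{itemize}
\item An SMD step increases its expectation by at most $B/(2m)$, where $B$ measures the noise at the optimum. Thus a stage adds at most $B/2$, whatever its length and stepsize.
\item At the end of a stage, it is at least $\beta$ times the suboptimality of the averaged iterate.
\item Thresholding and restarting at least halve it, on every trajectory.
\end{itemize}
The entire run is therefore governed by the one recursion $u_j\le\frac12(u_{j-1}+B)$, in which the moment of switching between the phases does not appear.

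The elementary estimates behind these properties are known, and we prove them where they are used. The one-step inequality for SMD goes back to \cite{CT,Lan}. The thresholding estimate and the idea of absorbing the state-dependent noise into the suboptimality are taken from \cite{JKT}. Potentials combining a divergence with objective values are standard \cite{BG}. The analyses closest to ours are those of Aybat et al.\ \cite{AFGO}, who carry a stage-dependent Lyapunov function across restarts and allow any switching time, and of Stich \cite{Stich}. Both are Euclidean and rely on strong convexity to get a contraction at every step. Here the contraction comes only from thresholding. What we add is the potential above: it stores the accumulated suboptimality until thresholding can use it, and the weight $\beta/m$ makes all stages alike.

Section~\ref{sec:main} describes the setting and the algorithm and states the results, including the confidence bounds of \cite[Theorem 2.2]{JKT}. The proofs are in the appendix. Sections~\ref{app:prop} and~\ref{app:thm} contain the whole proof of the main theorem and invoke no result of the cited papers.

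\section{Sparse solutions by multistage stochastic approximation}\label{sec:main}
\subsection{Problem statement}
We work in the setting of \cite[Section 2.1]{JKT}. Let $E$ be a Euclidean space with Euclidean norm $\|\cdot\|_2$, let $\|\cdot\|$ be a norm on $E$ with conjugate $\|\cdot\|_*$, and let $X\subset E$ be closed and convex. The objective $g$ is convex and differentiable on $X$ and attains its minimum at $x_*$. We write
\[
\Delta(x)=g(x)-g_*,\qquad D(x)=\Delta(x)-\la\nabla g(x_*),x-x_*\ra,
\]
and suppose that, for some $\mathcal L\ge0$, $\lk>0$ and all $x,x'\in X$,
\begin{equation}\label{growth}
\|\nabla g(x)-\nabla g(x')\|_*\le\mathcal L\|x-x'\|,\qquad \Delta(x)\ge\tfrac12\lk\|x-x_*\|_2^2 .
\end{equation}
A call to the oracle at $x$ returns $\nabla G(x,\omega)$, with $\omega$ drawn independently of the past.

\paragraph{Assumption [S1].} \emph{There are $\varkappa,\varkappa'\ge1$ and a positive $\nu\ge\mathcal L$ such that the error $\zeta(x,\omega)=\nabla G(x,\omega)-\nabla g(x)$ satisfies, for all $x\in X$,
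\[
\bE\{\zeta(x,\omega)\}=0,\qquad \bE\{\|\zeta(x,\omega)\|_*^2\}\le\varkappa\nu D(x)+\varkappa'\varsigma_*^2,
\]
where $\varsigma_*^2=\bE\{\|\zeta(x_*,\omega)\|_*^2\}$.}

\medskip
Convexity, optimality of $x_*$ and smoothness give, respectively,
\begin{equation}\label{D}
D(x)\ge0,\qquad D(x)\le\Delta(x),\qquad D(x)\le\tfrac12\nu\|x-x_*\|^2 .
\end{equation}

\paragraph{Assumption [S2].} \emph{The point $x_*$ belongs to a given set of points of $E$, called $s$-sparse. For every $x\in X$ we can compute an $s$-sparse point $\sparse(x)$ of $X$ which is $\|\cdot\|_2$-closest to $x$. Any two $s$-sparse points satisfy $\|z-z'\|\le\sqrt{2s}\,\|z-z'\|_2$.}\footnote{In \cite{JKT} the assumption reads $\|z\|\le\sqrt s\|z\|_2$ for $s$-sparse $z$, and it is applied, with $2s$ in place of $s$, to differences of $s$-sparse points. We keep only this consequence.}

\medskip
The standard examples are sparse vectors with the $\ell_1$-norm, group sparse vectors with the block $\ell_1/\ell_2$-norm, and low rank matrices with the nuclear norm.

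We are given $\bar s\ge s$ and a starting point $y_0\in X$ with $\|y_0-x_*\|\le R$. For the class $\X$ of problems which satisfy these assumptions with given parameters, and for $|\cdot|$ equal to $\|\cdot\|$ or $\|\cdot\|_2$, we put
\[
\risk_g(\wh x|\X)=\sup_\X\bE\{\Delta(\wh x)\},\qquad \risk_{|\cdot|}(\wh x|\X)=\sup_\X\bE\{|\wh x-x_*|^2\}^{1/2}.
\]
The letters $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\subsection{Stochastic Mirror Descent with restarts}\label{sec:smd}
\paragraph{Notation and definitions.} Let $\vartheta:E\to\bR$ be continuously differentiable, strongly convex with modulus 1 with respect to $\|\cdot\|$, and such that $0\le\vartheta(x)\le\Theta\|x\|^2$. Then $\nabla\vartheta(0)=0$ and $\Theta\ge\frac12$. The Bregman divergence centered at $y$,
\[
V_y(x,z)=\vartheta(z-y)-\vartheta(x-y)-\la\nabla\vartheta(x-y),z-x\ra,
\]
satisfies
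\begin{equation}\label{V}
V_y(x,z)\ge\tfrac12\|z-x\|^2,\qquad V_y(y,z)=\vartheta(z-y)\le\Theta\|z-y\|^2 .
\end{equation}

\paragraph{Stages.} A \emph{schedule} is a deterministic sequence of stepsize parameters $b_j$ and lengths $n_j$, $j\ge1$. Stage $j$ starts from $x_0=y_{j-1}$ and uses $n_j$ fresh oracle calls to compute
\begin{equation}\label{smd}
x_i=\argmin_{z\in X}\big\{\la\nabla G(x_{i-1},\omega_i),z\ra+b_jV_{y_{j-1}}(x_{i-1},z)\big\},\qquad i=1,\dots,n_j .
\end{equation}
It returns $z_j=\frac1{n_j}\sum_{i=1}^{n_j}x_i$ and $y_j=\sparse(z_j)$. We set
\[
b_0=2\varkappa\nu,\qquad A=\frac{\varkappa\nu\lk R^2}{8\bar s},\qquad B=4\varkappa'\varsigma_*^2 .
\]

\begin{proposition}\label{prop}
Suppose that every stage of the schedule satisfies
\begin{equation}\label{cond}
b_j\ge b_0,\qquad n_j\ge\frac{16\bar s}{\lk}\,(\nu+4\Theta b_j)\,\frac{b_j}{b_{j-1}} .
\end{equation}
Then for every stage $j$
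\begin{equation}\label{key}
b_j\,\bE\{\Delta(z_j)\}\le2^{-j}A+B .
\end{equation}
\end{proposition}

\subsection{Multistage SMD algorithm}
Algorithm 1 of \cite{JKT} is the following schedule for a budget of $N$ oracle calls.

\paragraph{Algorithm 1 [SMD-SR].} Put
\[
\beta_0=2\varkappa\nu,\quad m_0=\Big\lceil\frac{16\bar s(8\Theta\varkappa+1)\nu}{\lk}\Big\rceil;\qquad
\beta_k=2^k\varkappa\nu,\quad m_k=\Big\lceil\frac{512\,\bar s\,\Theta\beta_k}{\lk}\Big\rceil,\quad k\ge1,
\]
and let $\oK$ be the smallest positive integer $k$ such that $2^{-k}A\le B$, or $\infty$ if there is none.\footnote{This is the value $\oK=\lceil\log_2(A/B)\rceil$ of \cite{JKT} whenever that value is positive, as the theorem there presupposes. Our convention also covers the case $A\le B$.}
\begin{enumerate}
\item \emph{Preliminary phase.} Run $K=\min\{\lfloor N/m_0\rfloor,\oK\}$ stages with parameters $(\beta_0,m_0)$.
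\item \emph{Asymptotic phase.} Let $K'$ be the largest $k\ge1$ such that $m_1+\dots+m_k\le N-\oK m_0$, or $0$ if there is none. Continue with the stages $(\beta_k,m_k)$, $k=1,\dots,K'$.
\item \emph{Output.} With $J=K+K'$, return $\wh x_N=z_J$ and $\wh y_N=y_J$.
\end{enumerate}

\begin{theorem}\label{thm}
Let $N\ge m_0$. The output of Algorithm 1 satisfies
\begin{equation}\label{main}
\risk_g(\wh x_N|\X)\le\max\Big\{\frac{\lk R^2}{8\bar s}\,2^{-N/(2m_0)},\ \frac{256\,\varkappa'\varsigma_*^2m_0}{\varkappa\nu N}\Big\}.
\end{equation}
In particular, when $m_0>1$,
\begin{align}
\risk_g(\wh x_N|\X)&\le\frac{\lk R^2}{\bar s}\exp\Big\{-\frac{cN\lk}{\Theta\varkappa\bar s\nu}\Big\}+C\,\frac{\varsigma_*^2\bar s\varkappa'\Theta}{\lk N},\label{pred}\\
\risk_{\|\cdot\|}(\wh y_N|\X)&\le\sqrt{2s}\,\risk_{\|\cdot\|_2}(\wh y_N|\X)\le\sqrt{8s}\,\risk_{\|\cdot\|_2}(\wh x_N|\X)\nonumber\\
&\lesssim R\exp\Big\{-\frac{cN\lk}{\Theta\varkappa\bar s\nu}\Big\}+\frac{\varsigma_*\bar s}{\lk}\sqrt{\frac{\Theta\varkappa'}{N}}.\label{rec}
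\end{align}
The same bounds hold if $\oK$ is replaced with $\lceil N/(2m_0)\rceil$.
\end{theorem}

\paragraph{Remarks.} Bounds \eqref{pred} and \eqref{rec} are the assertion of \cite[Theorem 2.1]{JKT}. With $\oK=\lceil N/(2m_0)\rceil$ the algorithm uses neither $R$ nor $\varsigma_*$. Switching at half of the budget is the device of \cite[Corollary 3.8]{AFGO} and \cite{Stich}.

The condition $m_0>1$ is not listed in the statement in \cite{JKT}, but it is invoked in step $1^o$ of the proof there. It holds automatically if $\nabla g(x_*)=0$ and $X$ contains an $s$-sparse point other than $x_*$, because \eqref{growth}, \eqref{D} and {\bf S2} then give $\lk\le2s\nu$. Bound \eqref{main} does not need it, whereas \eqref{pred} is false without it. To see this, let $X$ be the unit disc in $\bR^2$, $\|\cdot\|=\|\cdot\|_2$, $\vartheta=\frac12\|\cdot\|_2^2$, $G(x,\omega)=-\lambda\la e_1,x\ra$ and $y_0=e_2$. Then $x_*=e_1$, $\varsigma_*=0$, and we may take $s=\bar s=\nu=\varkappa=1$, $\Theta=\frac12$, $R^2=2$ and $\lk=\lambda$, so that $m_0=1$ for $\lambda\ge80$. For $N=1$ the output is $(\lambda,2)/\sqrt{\lambda^2+4}$. Its suboptimality behaves as $2/\lambda$ when $\lambda\to\infty$, while the right-hand side of \eqref{pred} is $2\lambda e^{-2c\lambda}$.

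\subsection{Reliable solutions}
Let $\epsilon\in(0,\frac14]$ and $L=\lceil2\ln[1/\epsilon]\rceil$, so that $L\ge3$. Run Algorithm 1 on $L$ independent samples of size $M=\lfloor N/L\rfloor$, and denote by $w_1,\dots,w_L$ the resulting solutions $\wh x_M$. Following \cite{NY,Minsker,HS}, three estimates $\overline x_N$ are considered in \cite{JKT}:
\begin{enumerate}
\item a minimizer of $\sum_\ell\|x-w_\ell\|_2$ over $E$ (it lies in the convex hull of the $w_\ell$, hence in $X$);
\item a minimizer of the same sum over $\{w_1,\dots,w_L\}$;
\item a point $w_i$ with the smallest Euclidean distance to its $(\lfloor L/2\rfloor+1)$-th nearest neighbor among the other $w_\ell$.
\end{enumerate}
One counting argument covers all three and yields \cite[Theorem 2.2]{JKT}.

\begin{theorem}\label{thm2}
Let $m_0>1$ and $N\ge Lm_0$, let $\overline x_N$ be any of these estimates, and let $\overline y_N=\sparse(\overline x_N)$. Then $\|\overline y_N-x_*\|\le\sqrt{2s}\|\overline y_N-x_*\|_2\le\sqrt{8s}\|\overline x_N-x_*\|_2$, and with probability at least $1-\epsilon$
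\[
\sqrt{8s}\,\|\overline x_N-x_*\|_2\lesssim R\exp\Big\{-\frac{cN\lk}{\Theta\varkappa\bar s\nu\ln[1/\epsilon]}\Big\}+\frac{\varsigma_*\bar s}{\lk}\sqrt{\frac{\Theta\varkappa'\ln[1/\epsilon]}{N}} .
\]
\end{theorem}

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
For the iterates $x_0,\dots,x_{n_j}$ of stage $j$, define
\[
\Phi_{j,i}=\frac{b_j}{n_j}\Big[\sum_{l=1}^i\Delta(x_l)+D(x_i)+2b_jV_{y_{j-1}}(x_i,x_*)\Big].
\]
All terms are nonnegative, so $\bE\{\Phi_{j,i}\}$ is well defined and, by convexity of $g$,
\begin{equation}\label{read}
b_j\Delta(z_j)\le\Phi_{j,n_j}.
\end{equation}

\paragraph{1$^o$. A step adds at most $B/(2n_j)$ in expectation.}
Write $x=x_{i-1}$, $x^+=x_i$, $\zeta=\zeta(x,\omega_i)$, $b=b_j$, $y=y_{j-1}$ and $V=V_y$. The optimality condition in \eqref{smd} and the definition of $V$ give
\begin{align*}
\la\nabla g(x)+\zeta,x^+-x_*\ra&\le b\la\nabla\vartheta(x^+-y)-\nabla\vartheta(x-y),x_*-x^+\ra\\
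&=b\,[V(x,x_*)-V(x^+,x_*)-V(x,x^+)].
\end{align*}
Since $\mathcal L\le\nu\le b/2$, smoothness and convexity give $\Delta(x^+)\le\la\nabla g(x),x^+-x_*\ra+\frac b4\|x^+-x\|^2$. Adding the two inequalities and using \eqref{V}, we get
\[
\Delta(x^+)+bV(x^+,x_*)-bV(x,x_*)\le\la\zeta,x_*-x^+\ra-\frac b4\|x^+-x\|^2\le\la\zeta,x_*-x\ra+\frac{\|\zeta\|_*^2}{b}.
\]
Multiply by 2 and take the expectation conditional on the past. By {\bf S1} and $b\ge2\varkappa\nu$,
\[
\bE\{2\Delta(x^+)+2bV(x^+,x_*)\mid\text{past}\}\le D(x)+2bV(x,x_*)+\frac{B}{2b}.
\]
As $2\Delta(x^+)\ge\Delta(x^+)+D(x^+)$ by \eqref{D}, this implies
\begin{equation}\label{step}
\bE\{\Phi_{j,i}\}\le\bE\{\Phi_{j,i-1}\}+\frac{B}{2n_j}.
\end{equation}

\paragraph{2$^o$. A restart halves the potential.}
Let $z\in X$ and $y=\sparse(z)$. Since $x_*$ is $s$-sparse, $\|y-z\|_2\le\|x_*-z\|_2$. Hence {\bf S2}, the triangle inequality and \eqref{growth} give
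\begin{equation}\label{sparse}
\|y-x_*\|^2\le2s\|y-x_*\|_2^2\le8s\|z-x_*\|_2^2\le\frac{16\bar s}{\lk}\Delta(z).
\end{equation}
On the other hand, by \eqref{D}, \eqref{V} and \eqref{cond},
\[
\Phi_{j,0}\le\frac{b_j(\nu+4\Theta b_j)}{2n_j}\|y_{j-1}-x_*\|^2\le\frac{\lk b_{j-1}}{32\bar s}\|y_{j-1}-x_*\|^2 .
\]
For $j=1$ the right-hand side is at most $A/2$. For $j>1$ it is at most $\frac12b_{j-1}\Delta(z_{j-1})\le\frac12\Phi_{j-1,n_{j-1}}$, by \eqref{sparse} and \eqref{read}.

\paragraph{3$^o$.} Put $u_0=A$ and $u_j=\bE\{\Phi_{j,n_j}\}$. By $2^o$ and \eqref{step}, $u_j\le\frac12(u_{j-1}+B)$. Therefore $u_j\le2^{-j}A+B$, and \eqref{key} follows from \eqref{read}.\eop

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}
\paragraph{1$^o$.} Algorithm 1 satisfies \eqref{cond}. Indeed, all $\beta_k\ge b_0$. In a preliminary stage, $m_0$ is exactly the required length, rounded up. In the $k$-th asymptotic stage, $b_j=\beta_k\le2b_{j-1}$ and $\nu\le\Theta\beta_k$, so the required length is at most $160\,\bar s\,\Theta\beta_k/\lk\le m_k$.

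\paragraph{2$^o$.} Let $t=N/(2m_0)$. Since $N\ge m_0$, we have $\lfloor N/m_0\rfloor\ge t$, so the definitions of $K$ and $\oK$ give $2^{-K}A\le\max\{2^{-t}A,B\}$. As $J\ge K$, Proposition~\ref{prop} yields
\[
\bE\{\Delta(\wh x_N)\}\le\frac2{b_J}\max\{2^{-t}A,B\}.
\]
If $2^{-t}A\ge B$, the inequality $b_J\ge2\varkappa\nu$ gives the first term in \eqref{main}. Otherwise $\oK\le\lceil t\rceil$. Note that $m_k\le2^{k+2}m_0$, because $m_0\ge128\,\bar s\,\Theta\varkappa\nu/\lk$ is an integer. By maximality of $K'$,
\[
(t-1)m_0\le N-\oK m_0<m_1+\dots+m_{K'+1}\le(2^{K'+4}-8)m_0 .
\]
Thus $b_J\ge2^{K'}\varkappa\nu\ge\varkappa\nu t/16$, which gives the second term in \eqref{main}. The argument applies as it stands to $\oK=\lceil t\rceil$.

\paragraph{3$^o$.} If $m_0>1$, rounding up at most doubles the quantity which defines $m_0$. Since $2\Theta\varkappa\ge1$, we get $m_0\le320\,\Theta\varkappa\bar s\nu/\lk$, and \eqref{main} implies \eqref{pred}. Finally, \eqref{rec} follows from \eqref{pred} by taking expectations in \eqref{sparse} with $z=\wh x_N$.\eop

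\subsection{Proof of Theorem \ref{thm2}}
The first claim is contained in \eqref{sparse}. Let $r=16\,\risk_{\|\cdot\|_2}(\wh x_M|\X)$. Call $w_\ell$ \emph{good} if $\|w_\ell-x_*\|_2\le r$, and \emph{bad} otherwise. By the Chebyshev inequality each point is bad with probability at most $2^{-8}$. A union bound over subsets shows that at least $L/4$ points are bad with probability at most $2^L(2^{-8})^{L/4}=2^{-L}\le\epsilon$.

Suppose that fewer than $L/4$ points are bad. Fix a good point $w$ and put $d=\|\overline x_N-w\|_2$. The difference $\|\overline x_N-w_\ell\|_2-\|w-w_\ell\|_2$ is at least $d-4r$ for good $w_\ell$, and at least $-d$ for bad $w_\ell$. For the first two estimates these differences have a nonpositive sum, so $Ld/2-4rL\le0$ and $d\le8r$.

For the third estimate, note that at least $\lfloor3L/4\rfloor\ge\lfloor L/2\rfloor+1$ other points lie within $2r$ of $w$. The same is then true of $\overline x_N$, and one of those points is good, so $d\le4r$.

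In all cases $\|\overline x_N-x_*\|_2\le9r$. It remains to bound $r$ by \eqref{rec}, using $M\ge m_0$ and $M\ge N/(2L)\ge N/(6\ln[1/\epsilon])$.\eop

\end{document}
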